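\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\cost}{\mathrm{cost}}

\title{On the Optimal H\"older Exponent of Janossy Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

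\begin{abstract}
Janossy pooling of arity $k$ represents a multiset of $n$ points by the sum of a function $f$ over its $k$-tuples. For $k<n$, the two standard choices of $f$ are both unstable. A piecewise linear $f$ is never injective, and a smooth $f$ shrinks some Wasserstein distances $\delta$ to $O(\delta^n)$, regardless of $k$. We determine how stable Janossy pooling can be when $f$ is any Lipschitz function definable in an o-minimal structure, a class which covers networks with all the usual activations. For every fixed $k$, the optimal lower H\"older exponent is of order $n^{1/k}$. In particular, pairwise pooling improves the exponent from $n$ to $\Theta(\sqrt n)$. The lower bound holds for every embedding dimension. The upper bound is attained in dimension $2nd+1$, for points in $\RR^d$, using fractional powers of ReLU. On domains where multiplicities are at most $r$, the same law holds with $r$ in place of $n$. We also prove the conjecture of Reshef and Dym that piecewise linear pooling can be injective when $r\le k$.
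\end{abstract}

\section{Introduction}
Most neural networks for point clouds and graphs contain a pooling step, which turns a multiset $X=\{\x_1,\ldots,\x_n\}$ into a vector. A general recipe for this step is $k$-ary Janossy pooling \cite{murphy},
\begin{equation}\label{eq:janossy}
F(X)=\sum_{i_1,\ldots,i_k\text{ distinct}} f(\x_{i_1},\ldots,\x_{i_k}).
\end{equation}
It gives deep sets \cite{zaheer} for $k=1$ and relation networks \cite{santoro} for $k=2$.

Later layers can only tell two multisets apart if their pooled vectors are noticeably different. Ideally, $F$ would be bi-Lipschitz with respect to the Wasserstein distance $d_W$, as some embeddings based on sorting are \cite{balan,fsw}. Short of this, the quality of $F$ is measured by the exponent $\alpha$ in
\begin{equation}\label{eq:holder}
c\,d_W(X,Y)^\alpha\le\|F(X)-F(Y)\|\le C\,d_W(X,Y),
\end{equation}
see Davidson and Dym \cite{davidson}. To distinguish inputs at a small distance $\delta$, one must in the worst case know $F$ to about $\alpha\log_2(1/\delta)$ bits.

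What is known about \eqref{eq:holder} for Janossy pooling is discouraging. Reshef and Dym \cite{reshef} proved that if $f$ is continuous and piecewise linear (CPwL) and $k<n$, then $F$ is not injective, so no exponent works. This extended the case $k=1$ from \cite{amir}. Smooth multiset functions can be injective, but not bi-Lipschitz \cite{amir,cahill}. More precisely, smooth deep sets have $\alpha\ge n$ \cite[Theorem 3.3]{davidson}, and for points on a line the power sums attain $\alpha=n$ by classical bounds on roots of polynomials \cite{ostrowski}. The lower bound $n$ persists for smooth $f$ of any arity: on a line, a Taylor polynomial of $F$ of degree $n-1$ at a point $(a,\ldots,a)$ is symmetric, so it depends only on the first $n-1$ power sums.

Thus, in both of these classes, raising the arity does nothing for the exponent. Reshef and Dym end their paper by asking whether functions outside the two classes can give bi-Lipschitz pooling, and they single out the case $k=2$. We study the quantitative form of this problem for \emph{tame} functions, meaning functions definable in an o-minimal structure. These include every function given by a finite formula in arithmetic operations, roots, maxima, exponentials and logarithms.

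\medskip
\noindent\textbf{Main Question:} What is the smallest H\"older exponent that $k$-ary Janossy pooling of a tame function can achieve? Does it improve with $k$?

\paragraph{Main Results}
We answer this question up to a factor depending only on $k$. On multisets of $n$ points in $[0,1]^d$, the optimal exponent $\alpha_k$ satisfies
\begin{equation}\label{eq:main}
\frac{1}{4k}\,(2n)^{1/k}\ \le\ \alpha_k\ \le\ \left\lceil 2k\,(2n)^{1/k}\right\rceil
\qquad\text{for all } d\ge1 \text{ and } 1\le k\le n.
\end{equation}
So the exponent is $\Theta(n)$ for deep sets, $\Theta(\sqrt n)$ for pairs and $\Theta(n^{1/3})$ for triples. Arity $\lceil\ln 2n\rceil$ already gives exponent $O(\log n)$.

The lower bound (Theorem~\ref{thm:lower}) allows any embedding dimension, and does not even need $f$ to be continuous. The upper bound (Theorem~\ref{thm:upper}) is the harder direction. It uses the activations $\relu(t)^\beta$ with $1\le\beta<2$, applied to differences of points. To our knowledge, no exponent sublinear in $n$ was previously known for tame pooling of bounded arity into a finite dimensional space.

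Both bounds are governed by multiplicities. On compact domains where points repeat at most $r$ times, the upper bound in \eqref{eq:main} holds with $r$ in place of $n$, and so does the lower bound if multiplicity $r$ occurs in the interior of the domain. When $r\le k$, we show that a CPwL function achieves $\alpha=1$ (Proposition~\ref{prop:conj}). This proves the conjecture in \cite[Section 5]{reshef}. Finally, our bounds determine how regular the readout of a Janossy network can be: for Lipschitz targets, its best H\"older exponent is of order $n^{-1/k}$ (Corollary~\ref{cor:readout}).

Other comparisons between arities concern width rather than stability. Zweig and Bruna \cite{zweig} separate pairwise pooling from deep sets in terms of width. Syed, Nambiar and Siegel \cite{syed} prove that universality requires embedding dimension $\Omega_k((d(n-k))^{1/k})$, a bound on a different quantity, obtained by topological methods. The exponent $3/2$ for ReLU sums in \cite{davidson} holds in expectation over random parameters, and not for a fixed finite network.

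\paragraph{Paper Structure}
Section~\ref{sec:problem} contains the definitions. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:future} discusses what remains open. The proofs of three lemmas are in the Appendix.

\section{Problem Statement}\label{sec:problem}
Let $\M_n(K)$ be the space of multisets of $n$ points of $K\subseteq\RR^d$. We identify functions on it with permutation invariant functions on $K^n$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, and
\[
d_W(X,Y)=\min_{\pi\in S_n}\sum_{i=1}^n\|\x_i-\y_{\pi(i)}\|.
\]
Compactness and neighborhoods refer to this metric on $\M_n(\RR^d)$. We say that $F$ is \emph{$\alpha$-lower-H\"older} on $D\subseteq\M_n(\RR^d)$ if the left inequality in \eqref{eq:holder} holds on $D$ for some $c>0$.

For $k\le n$, the $k$-ary Janossy pooling of $f:(\RR^d)^k\to\RR^m$ is given by \eqref{eq:janossy}. If $f$ is locally Lipschitz, then $F$ is Lipschitz on compact domains. A sum over $j$-tuples of distinct indices, with $j\le k$, is also a $k$-ary pooling: add $k-j$ dummy arguments and multiply by $(n-k)!/(n-j)!$. Hence a sum over \emph{all} $n^k$ index tuples is a $k$-ary pooling too, as one sees by grouping the tuples according to which indices are equal. These conversions preserve the classes of CPwL, semialgebraic and locally Lipschitz functions.

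An \emph{o-minimal structure} is a collection of subsets of the spaces $\RR^p$, called definable sets, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and each definable subset of $\RR$ is a finite union of points and intervals.

\begin{definition}
A function is \emph{tame} if its graph is definable in some o-minimal structure. For a compact $D\subseteq\M_n(\RR^d)$, let $\alpha_k(D)$ be the infimum of all $\alpha$ such that, for some $m$, the pooling of some tame locally Lipschitz $f:(\RR^d)^k\to\RR^m$ is $\alpha$-lower-H\"older on $D$.
\end{definition}

A single o-minimal structure contains all semialgebraic functions, $\exp$, $\log$, the Gaussian error function, and their compositions \cite{speissegger}. Thus $f$ is tame whenever it is a finite network built from ReLU, sigmoid, GELU, softmax and normalization layers; see also \cite{kratsios}.

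\section{A lower bound for all tame functions}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $f:(\RR^d)^k\to\RR^m$ be tame and bounded on bounded sets, and let $F$ be its Janossy pooling. Suppose $D\subseteq\M_n(\RR^d)$ contains a neighborhood of a multiset which has a point of multiplicity $r$, and that
\[
q=\left\lfloor\tfrac12(2r)^{1/k}\right\rfloor\ge1 .
\]
Then there are $c,C>0$ such that for every small $\rho>0$ there are $X,Y\in D$ with
\[
d_W(X,Y)\ge c\rho^k\qquad\text{and}\qquad\|F(X)-F(Y)\|\le C\rho^q.
\]
In particular, $F$ is not $\alpha$-lower-H\"older on $D$ for any $\alpha<q/k$.
\end{theorem}

For compact $D$ this gives $\alpha_k(D)\ge(2r)^{1/k}/(4k)$. Indeed, $\lfloor t\rfloor\ge t/2$ for $t\ge1$, and if $q=0$ we use that a Lipschitz map has exponent at least $1$.

The idea is easiest to see for $k=1$. A tame function is smooth near some point. As in \cite{davidson}, we place there two clusters of diameter $\rho$ whose first $q-1$ moments agree, and Taylor's theorem does the rest. For $k\ge2$ this fails, because all tuples from a small cluster lie near the diagonal, where $f$ may be singular. Like \cite{reshef}, we therefore use points at several scales. We nest the equal-moment construction $k$ times, and assign points to $X$ or $Y$ by a parity rule of Prouhet--Thue--Morse type \cite{allouche}. A $k$-tuple on a line has only $k$ degrees of freedom, and one is taken by the location of the cluster. So one of the $k$ scales moves the tuple only in directions in which it was already moved by coarser scales. In those directions $f$ is typically smooth.

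To make the last sentence precise we need the following lemma. It is a simple relative of the Yomdin--Gromov parametrization theorem in its o-minimal form \cite{pila}, and we prove it in the Appendix.

\begin{lemma}\label{lem:patch}
Let $\Omega\subset\RR^p$ be a bounded open box, let $H:(0,1)\times\Omega\to\RR^{m'}$ be bounded and tame, and let $q\ge1$. There are $c,C>0$ such that for each $\rho\in(0,1)$, the box $\Omega$ contains a cube of side $c$ on which $H(\rho;\cdot)$ is $C^q$ and has all partial derivatives of order at most $q$ bounded by $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X^*$ be the given multiset and $\ba$ its point of multiplicity $r$. Put $\omega=\exp(\pi\sqrt{-1}/q)$ and $G=(\ZZ/2q\ZZ)^k$. Call $j\in G$ even or odd according to the parity of $|j|=j_1+\dots+j_k$. For $\zeta=(\zeta_0,\ldots,\zeta_k)\in\RR\times\CC^k$ define
\[
p_j=\zeta_0+\sum_{i=1}^k\rho^i\,\mathrm{Re}(\omega^{j_i}\zeta_i),\qquad j\in G.
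\]
There are $(2q)^k/2\le r$ even elements. For $g\in G$, obtain an ordered configuration $X_g$ from $X^*$ by replacing this many copies of $\ba$ with the points $\ba+p_{j+g}\mathbf e_1$, indexed by the even $j$. As a multiset, $X_g$ depends only on the parity of $g$. Call it $X$ for even $g$ and $Y$ for odd $g$. Then
\begin{equation}\label{eq:alternating}
F(X)-F(Y)=\frac2{|G|}\sum_T\sum_{g\in G}(-1)^{|g|}f(X_g|_T),
\end{equation}
where $T$ runs over the $k$-tuples of distinct indices.

\textbf{The multisets are far apart.} We restrict $\zeta$ to a small open box $\Omega\subset\RR\times\CC^k$ with two properties. First, $\zeta_0\in(\epsilon,2\epsilon)$, with $\epsilon>0$ so small that $X,Y\in D$ for small $\rho$. Second, for some $\kappa>0$ and each $i\ge1$, the $2q$ numbers $\mathrm{Re}(\omega^t\zeta_i)$ are at least $\kappa$ apart. This is possible since they are distinct for generic $\zeta_i$. By considering the first coordinate in which $j\ne j'$ differ, we get $|p_j-p_{j'}|\ge\kappa\rho^k/2$ for small $\rho$. The distance to the set $\{\ba+p_j\mathbf e_1:j\text{ odd}\}$ is a $1$-Lipschitz function, and its sums over $X$ and over $Y$ differ by at least $\kappa\rho^k/2$. Hence $d_W(X,Y)\ge\kappa\rho^k/2$.

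\textbf{Each tuple has a redundant scale.} Fix $T$, and set $g_0=0$. We can write
\[
X_g|_T=\mathbf b+\sum_{i=0}^k\rho^i\Lambda_i(\omega^{g_i}\zeta_i),
\]
where the vector $\mathbf b$ and the real-linear maps $\Lambda_i$ depend only on $T$. All the $\Lambda_i$ take values in the $k$-dimensional space $(\RR\mathbf e_1)^k$. If $T$ contains none of the replaced points, they all vanish. Otherwise $\Lambda_0\neq0$. In both cases, the dimension of $\mathrm{im}\,\Lambda_0+\dots+\mathrm{im}\,\Lambda_i$ cannot increase at every step $i=1,\ldots,k$. So there are $\ell=\ell(T)\in\{1,\ldots,k\}$ and real-linear maps $A_i$ such that
\[
\Lambda_\ell=\sum_{i<\ell}\Lambda_iA_i .
\]
For $g\in G$ with $g_\ell=0$ define
\[
H_{T,g}(\rho;\zeta)=f\Big(\mathbf b+\sum_{i\ne\ell}\rho^i\Lambda_i(\omega^{g_i}\zeta_i)\Big),
\]
and let $g[t]$ be $g$ with its $\ell$-th coordinate changed to $t$. Then
\begin{equation}\label{eq:shift}
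f(X_{g[t]}|_T)=H_{T,g}(\rho;\zeta+h_t),\qquad
(h_t)_i=\begin{cases}\rho^{\ell-i}\omega^{-g_i}A_i(\omega^t\zeta_\ell)&i<\ell,\\0&i\ge\ell.\end{cases}
\end{equation}
The vector $h_t$ has norm $O(\rho)$ and is a real-linear function of $\omega^t$.

\textbf{Cancellation.} Apply Lemma~\ref{lem:patch} to the concatenation of the finitely many functions $H_{T,g}$. For each $\rho$, take $\zeta$ to be the center of the resulting cube. For small $\rho$, all the points $\zeta+h_t$ lie in this cube. By Taylor's theorem, the expression \eqref{eq:shift} is a linear combination of the functions $t\mapsto\omega^{\nu t}$ with $|\nu|<q$, up to an error $O(\rho^q)$. For these $\nu$,
\[
\sum_{t=0}^{2q-1}(-1)^t\omega^{\nu t}=\sum_{t=0}^{2q-1}\omega^{(q+\nu)t}=0 .
\]
Therefore $\sum_t(-1)^tf(X_{g[t]}|_T)=O(\rho^q)$. Summing over $g$ and $T$ in \eqref{eq:alternating} finishes the proof.
\end{proof}

\section{A matching construction}\label{sec:upper}

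\begin{theorem}\label{thm:upper}
For all $d\ge1$ and $1\le k\le n$ there is a semialgebraic, locally Lipschitz function $f:(\RR^d)^k\to\RR^{2nd+1}$ with the following property. For every $r\le n$ and every compact $D\subset\M_n(\RR^d)$ in which all multiplicities are at most $r$, the Janossy pooling of $f$ is $\alpha$-lower-H\"older on $D$ with
\[
\alpha=\left\lceil2k(2r)^{1/k}\right\rceil .
\]
\end{theorem}

We first describe the function. Let $M=n^2$, and let $\Psi$ be the following set of functions of one variable $g$:
\[
1,\qquad\relu(g)^{1+a/M},\qquad\relu(-g)^{1+a/M}\qquad(a=0,\ldots,M-1).
\]
A \emph{feature} is a function of $k$ scalars of the form
\begin{equation}\label{eq:feature}
x_0^{\,b}\prod_{i=1}^{k-1}\psi_i(x_i-x_0),\qquad b\in\{0,\ldots,2n-1\},\quad\psi_i\in\Psi .
\end{equation}
For each feature and each direction $\ba_t=(1,t,\ldots,t^{d-1})$, $t=1,\ldots,2dn^2$, sum the feature over all $n^k$ tuples of the projected points $\ba_t\cdot\x_i$. Let $F_0(X)$ be the vector of all these sums. By Section~\ref{sec:problem}, $F_0$ is the Janossy pooling of a semialgebraic, locally Lipschitz function. Our embedding will be $F=AF_0$, where $A$ is a generic matrix with $2nd+1$ rows.

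Here is the idea for $k=2$. Suppose $X$ and $Y$ differ inside a tiny cluster. As we zoom out, the difference fades at a rate bounded by the number of points in the cluster. We can afford this while the cluster has fewer than $\sqrt n$ points. Once it has more, we switch to measuring each point relative to a second point of the same cluster. Such measurements do not fade, but they superimpose all clusters of that diameter. Only $O(\sqrt n)$ clusters are this populous, so a polynomial of degree $O(\sqrt n)$ in $x_0$ can separate them. The difficulty is that many small clusters may cancel the one we selected. We handle this by an extremal choice of the cluster, and repeat the argument once for each additional argument of $f$.

To make the notions of scale and cluster exact, we work along analytic arcs, as is customary for \L ojasiewicz exponents \cite{risler}. Points then become power series.

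\subsection{Tests on power series}
Let $\OO=\RR[[\tau]]$. For a Laurent series $x$ in $\tau$, or in a root of $\tau$, let $v(x)$ be the lowest exponent occurring in $x$, with $v(0)=\infty$. Then $v(xy)=v(x)+v(y)$ and $v(x+y)\ge\min\{v(x),v(y)\}$, with equality if $v(x)\ne v(y)$.

Fix two multisets $X,Y$ of $n$ elements of $\OO$, whose elements we call \emph{data points}. Fix also an integer $L\ge1$ and a real $s>1$, and set $w=2s$.

A \emph{ball} of \emph{depth} $\ell\in\{0,\ldots,L\}$ is a set $B=c+\tau^\ell\OO$ with $c\in\OO$. Any of its elements can serve as the center $c$, and two balls are either nested or disjoint. If $\ell\ge1$, the \emph{parent} $B^+$ is the ball of depth $\ell-1$ containing $B$. Let $X(B)$ and $Y(B)$ count the elements of $X$ and $Y$ in $B$, with multiplicity, and put $|B|=X(B)+Y(B)$.

\begin{definition}
Let $B=c+\tau^\ell\OO$ and $j\ge0$. A \emph{$j$-test on $B$} consists of integer depths $L\ge\ell_1\ge\dots\ge\ell_j\ge\ell$ and a polynomial $p\in\OO[u_0,\ldots,u_j]$. It defines a function $\varphi$ on $\OO^{j+1}$ as follows. Put
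\[
u_0=\frac{x_0-c}{\tau^\ell},\qquad u_i=\frac{x_i-x_0}{\tau^{\ell_i}}\quad(1\le i\le j).
\]
Then $\varphi(x_0,\ldots,x_j)=p(u_0,\ldots,u_j)$ if all the $u_i$ are in $\OO$, and $\varphi=0$ otherwise. The \emph{degree} of the test is the degree of $p$ in $u_0$ alone.

Let $X(\varphi)$ be the sum of $\varphi$ over all $n^{j+1}$ tuples from $X$, and let $\Delta\varphi=X(\varphi)-Y(\varphi)$. Define
\[
\cost(\varphi)=v(\Delta\varphi)+w(\ell_1+\dots+\ell_j).
\]
We denote by $C_j(B)$ the minimal cost of a $j$-test on $B$, possibly $\infty$. A test of this cost is \emph{optimal}.
\end{definition}

A cheap test is one which separates $X$ from $Y$ well. The minimum exists because there are finitely many choices of depths and $v(\Delta\varphi)\in\{0,1,\ldots,\infty\}$. Neither costs nor degrees depend on the choice of center. We will often use the following rule: for tests with the same $\ell_1,\ldots,\ell_j$, the cost of a sum is at least the smallest cost of a summand, with equality if only one summand attains it.

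Our first lemma describes the effect of adding a last point at the depth of $B$. Part (a) says that it reveals nothing new. Part (b) says that it can almost entirely replace the center of the ball as a point of reference. The proof is in the Appendix.

\begin{lemma}\label{lem:last}
Let $B$ be a ball of depth $\ell$, with any center, and let $j\ge1$.
\begin{enumerate}
\item[(a)] Every $j$-test on $B$ with $\ell_j=\ell$ has cost at least $C_{j-1}(B)+w\ell$.
\item[(b)] Equality holds for some such test whose polynomial has the form $u_0^e\,p'(u_1,\ldots,u_j)$ with $e\in\{0,1\}$.
\end{enumerate}
\end{lemma}

The second lemma shows that the degree controls the price of zooming out.

\begin{lemma}\label{lem:parent}
If a ball $B$ of positive depth has an optimal $j$-test of degree at most $b$, where $b\ge0$, then $C_j(B^+)\le C_j(B)+b$.
\end{lemma}
\begin{proof}
We may assume that $b$ is an integer. Use the same center for both balls, so that the first coordinate on $B^+$ is $u^+=\tau u_0$. If $p$ is the polynomial of the given test $\varphi$, then $\tau^bp(u^+/\tau,u_1,\ldots,u_j)$ has coefficients in $\OO$. Multiply it by
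\[
\chi(u^+)=1-\prod_{x}\Big(1-\prod_{y}\frac{u^+-u^+(y)}{u^+(x)-u^+(y)}\Big),
\]
where $x$ runs over the data points in $B$ and $y$ over those in $B^+\setminus B$. The denominators are units of $\OO$. Moreover, $\chi$ equals $1$ at each $x$ and $0$ at each $y$. We obtain a test on $B^+$ with the same $\ell_1,\ldots,\ell_j$ which agrees with $\tau^b\varphi$ on tuples of data points.
\end{proof}

\subsection{Each additional point divides the degree by $s$}
The next proposition is the heart of the proof. As in Prony's method, we isolate one location by a polynomial vanishing at the others. The point is that the polynomial only needs to vanish at the populous clusters.

\begin{proposition}\label{prop:degree}
For every $j\ge0$, every ball $B$ has an optimal $j$-test of degree at most $\max\{1,\,2|B|/s^j\}$.
\end{proposition}
\begin{proof}
Let $\ell$ be the depth of $B$. We may assume $C_j(B)<\infty$, since otherwise every test is optimal. For $z\in B$ write $\lambda_z=(x_0-z)/\tau^\ell$. This is a monic linear polynomial in $u_0$ over $\OO$.

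We use induction on $j$. For $j=0$, replace the polynomial of an optimal test by its remainder modulo $\prod_z\lambda_z$, where $z$ runs over the data points in $B$. This does not change $\Delta\varphi$.

Let $j\ge1$. Call a ball $B'\subseteq B$ \emph{heavy} if $|B'|\ge s^j$. The inclusion-minimal heavy balls are disjoint, so there are at most $|B|/s^j$ of them. Choose one point $z$ in each, and set
\[
P=\prod_z\lambda_z^2,\qquad\deg P\le2|B|/s^j .
\]
If no ball is heavy, then $P=1$.

We need some notation. Let $Q$ be any product of factors $\lambda_z$, and let $B'\subseteq B$ have center $c'$ and depth $\ell'$. Summing over the factors of $Q$ with multiplicity, define
\[
v_{B'}(Q)=\sum_z\big(\min\{\ell',v(c'-z)\}-\ell\big),\qquad
\Phi_Q(B')=C_{j-1}(B')+w\ell'+v_{B'}(Q).
\]
As a polynomial in $(x_0-c')/\tau^{\ell'}$, the product $Q$ has all coefficients divisible by $\tau^{v_{B'}(Q)}$. If $\varphi$ is a $j$-test on $B$ with $\ell_j=\ell'$, its restriction to $x_0\in B'$ is a $j$-test on $B'$. So Lemma~\ref{lem:last}(a) gives
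\begin{equation}\label{eq:restrict}
\cost\big(Q\varphi\text{ restricted to }x_0\in B'\big)\ge\Phi_Q(B').
\end{equation}
Let $B^*$ minimize $\Phi_P$ among the balls contained in $B$, of all depths. It exists since only finitely many balls contain data points. Let $c^*$ be a center of $B^*$ and $\ell^*$ its depth.

\textbf{Step 1: we may assume $\Phi_P(B^*)\le C_j(B)$.} Divide the polynomial of an optimal test by $P$ with respect to $u_0$, writing it as $Pp_1+p_0$. If the test given by $p_0$, with the same depths, is optimal, we are done. Otherwise the test given by $Pp_1$ is optimal. Split it according to the ball of depth $\ell_j$ containing $x_0$. By \eqref{eq:restrict}, each piece has cost at least $\Phi_P(B^*)$, and hence so does the sum.

\textbf{Step 2: either $B^*=B$ or $B^*$ is heavy.} Suppose neither holds. By the induction hypothesis, $B^*$ has an optimal $(j-1)$-test of degree at most $\max\{1,2|B^*|/s^{j-1}\}<2s=w$. Pass from $B^*$ to its parent, which is contained in $B$. By Lemma~\ref{lem:parent}, the term $C_{j-1}$ increases by less than $w$. The term $w\ell'$ decreases by $w$, and $v_{B'}(P)$ does not increase. Since $\Phi_P(B^*)$ is finite by Step 1, this contradicts its minimality.

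\textbf{Step 3: a polynomial which singles out $B^*$.} Apply Lemma~\ref{lem:last}(b) to $B^*$ with center $c^*$. We get an exponent $e\in\{0,1\}$, a polynomial $p'(u_1,\ldots,u_j)$, and depths with $\ell_j=\ell^*$. Factor $P=P_{\rm in}P_{\rm out}$, where $P_{\rm in}$ collects the factors with $z\in B^*$, and put
\[
Q=P_{\rm out}\,\lambda_{c^*}^{\,e}.
\]
For every ball $B'\subseteq B$ of depth $\ell^*$, with center $c'$,
\begin{equation}\label{eq:gain}
\Phi_P(B')-\Phi_Q(B')=(\deg P_{\rm in}-e)\big(\min\{\ell^*,v(c'-c^*)\}-\ell\big).
\end{equation}
We claim that $\deg Q\le\max\{1,\deg P\}$, and that
\begin{equation}\label{eq:unique}
\Phi_Q(B^*)\le\Phi_P(B^*),\qquad\Phi_Q(B^*)<\Phi_Q(B')\quad\text{for all other }B'\subseteq B\text{ of depth }\ell^*.
\end{equation}
If $B^*=B$, then $P_{\rm out}=1$, the right side of \eqref{eq:gain} is zero, and there is no other $B'$. If $B^*$ is heavy, it contains a minimal heavy ball, so $\deg P_{\rm in}\ge2>e$. The right side of \eqref{eq:gain} is then nonnegative, and it is strictly larger at $B^*$ than at any other $B'$. As $B^*$ minimizes $\Phi_P$, the claim follows.

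\textbf{Step 4: an optimal test of low degree.} Let $\varphi'$ be the $j$-test on the large ball $B$ with the polynomial $p'$ and the depths from Step 3. Since $p'$ does not involve $u_0$, the test $Q\varphi'$ has degree at most $\deg Q$. We compute its cost by splitting it among the balls of depth $\ell^*$.

On $B^*$ use the coordinate $u=(x_0-c^*)/\tau^{\ell^*}$. Each factor $\lambda_z$ of $P_{\rm out}$ has $v(c^*-z)<\ell^*$, and
\[
\lambda_z=\frac{c^*-z}{\tau^\ell}\Big(1+\frac{\tau^{\ell^*}}{c^*-z}\,u\Big).
\]
Hence $Q=a\,u^e(1+\tau h(u))$ with $h\in\OO[u]$, $a\in\OO$ and $v(a)=v_{B^*}(Q)$. By the choice of $e$ and $p'$, the test on $B^*$ with polynomial $a\,u^ep'$ has cost exactly $\Phi_Q(B^*)$. By Lemma~\ref{lem:last}(a), the one with polynomial $a\tau\,u^eh(u)p'$ has cost at least $\Phi_Q(B^*)+1$. By \eqref{eq:restrict} and \eqref{eq:unique}, the pieces on all other balls also cost more than $\Phi_Q(B^*)$. Therefore
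\[
\cost(Q\varphi')=\Phi_Q(B^*)\le\Phi_P(B^*)\le C_j(B),
\]
and $Q\varphi'$ is an optimal test of the required degree.
\end{proof}

\begin{corollary}\label{cor:cheap}
Suppose that $|B|\le s^k$ for every ball of depth $1$, and that $X(B_0)\ne Y(B_0)$ for some ball $B_0$ of depth $L$. Then $C_{k-1}(\OO)\le2ksL$.
\end{corollary}
\begin{proof}
The $(k-1)$-test on $B_0$ with $p=1$ has $\Delta\varphi=X(B_0)^k-Y(B_0)^k$, a nonzero integer. So $C_{k-1}(B_0)\le(k-1)wL$. By Proposition~\ref{prop:degree}, every ball of positive depth has an optimal $(k-1)$-test of degree at most $2s=w$. Applying Lemma~\ref{lem:parent} $L$ times gives $C_{k-1}(\OO)\le kwL$.
\end{proof}

\subsection{From tests to the fixed features}
Tests depend on $X$ and $Y$, and they contain cutoffs at arbitrarily small scales. The role of the fractional powers is to reproduce all these cutoffs with a fixed finite family.

Order Laurent series by the sign of their lowest coefficient. A positive $g\in\OO$ has a unique positive $M$-th root in $\RR[[\tau^{1/M}]]$, so the functions in $\Psi$ are defined on $\OO$. On convergent series this agrees with pointwise evaluation for small $\tau>0$. The following lemma is proved in the Appendix.

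\begin{lemma}\label{lem:interp}
Let $\ell,b\ge0$ be integers. Define $\theta(g)=(g/\tau^\ell)^b$ if $v(g)\ge\ell$, and $\theta(g)=0$ otherwise. There are coefficients $c_\psi\in\RR((\tau^{1/M}))$ with $v(c_\psi)\ge-2\ell$ such that
\[
\theta(g)=\sum_{\psi\in\Psi}c_\psi\psi(g)
\]
whenever $g$ is a difference of two elements of $X$, or of two elements of $Y$.
\end{lemma}

\begin{corollary}\label{cor:feature}
Under the assumptions of Corollary~\ref{cor:cheap}, some feature $\phi$ of the form \eqref{eq:feature} satisfies $v(\Delta\phi)\le2ksL$.
\end{corollary}
\begin{proof}
Take an optimal $(k-1)$-test $\varphi$ on $\OO$, with center $0$, so that $u_0=x_0$. After reduction modulo $\prod_z(x_0-z)$, where $z$ runs over the data points, its degree is less than $2n$. Thus $\varphi$ is an $\OO$-linear combination of functions $x_0^b\prod_i\theta_i(x_i-x_0)$, with $b<2n$ and with $\theta_i$ as in Lemma~\ref{lem:interp} for the depth $\ell_i$. By that lemma, $\Delta\varphi=\sum_\phi c_\phi\Delta\phi$, where $\phi$ runs over the features and $v(c_\phi)\ge-2\sum_i\ell_i$. Since $w\ge2$, some feature has
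\[
v(\Delta\phi)\le v(\Delta\varphi)+2\sum_i\ell_i\le\cost(\varphi)\le2ksL.\qedhere
\]
\end{proof}

We now return to real multisets. We use the Nash curve selection lemma \cite[Proposition 8.1.13]{bcr}: if $z$ is in the closure of a semialgebraic set $S$, there is a real analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma((0,1))\subseteq S$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first prove the bound for $F_0$. If $r<n$, the smallest diameter of $r+1$ elements of $X$ is a continuous positive function on $D$, so it is at least some $R>0$. Let $\hat D\subset(\RR^d)^n$ consist of the configurations in a large closed cube for which any $r+1$ elements have diameter at least $R$. If $r=n$, omit the last condition. Then $\hat D$ is compact and semialgebraic, it contains all orderings of the multisets in $D$, and its multiplicities are at most $r$.

Suppose $F_0$ is not $\alpha$-lower-H\"older on $\hat D$. Then the closure of the semialgebraic set
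\[
\big\{(X,Y,\epsilon)\in\hat D\times\hat D\times(0,1):\ \|F_0(X)-F_0(Y)\|<\epsilon\,d_W(X,Y)^\alpha\big\}
\]
contains a point with $\epsilon=0$. Curve selection gives an analytic curve $(X(\tau),Y(\tau),\epsilon(\tau))$ which lies in this set for $\tau>0$ and has $\epsilon(0)=0$. The function $d_W(X(\tau),Y(\tau))$ is positive for $\tau>0$, and it is built from finitely many analytic functions by sums, maxima and minima. So it has exact order $\tau^\nu$ as $\tau\downarrow0$, for some integer $\nu\ge0$. Substitute $\tau^N$ for $\tau$, with an integer $N>\alpha$. We obtain
\begin{equation}\label{eq:arc}
d_W(X(\tau),Y(\tau))\asymp\tau^{N\nu},\qquad F_0(X(\tau))-F_0(Y(\tau))=O(\tau^{N\nu\alpha+N}).
\end{equation}

View $X$ and $Y$ as multisets in $\OO^d$, and set $L=N\nu+1$ and $s=(2r)^{1/k}$. By \eqref{eq:arc}, $X$ and $Y$ are different as multisets modulo $\tau^L$. Since $X(0),Y(0)\in\hat D$, each residue class modulo $\tau$ contains at most $2r=s^k$ of their $2n$ elements.

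Consider a nonzero difference of two of these elements. Its lowest order coefficient is a nonzero vector in $\RR^d$, which is orthogonal to $\ba_t$ for at most $d-1$ values of $t$. There are fewer than $2n^2$ pairs, so some $t\le2dn^2$ avoids all these values. Projection onto this $\ba_t$ preserves the order of vanishing of every difference. The projected multisets therefore satisfy the assumptions of Corollary~\ref{cor:cheap}. By Corollary~\ref{cor:feature}, some coordinate of $F_0(X(\tau))-F_0(Y(\tau))$ vanishes to order at most
\[
2ksL\le\alpha(N\nu+1)<N\nu\alpha+N .
\]
This contradicts \eqref{eq:arc}.

\textbf{Reducing the dimension.} We use Whitney's secant argument, as in \cite{birbrair}. Let $m_0$ be the output dimension of $F_0$ and let $m=2nd+1$. Let $\Sigma$ be the closure of the set of all vectors
\[
\frac{F_0(X)-F_0(Y)}{\|F_0(X)-F_0(Y)\|},\qquad X,Y\in(\RR^d)^n,\quad F_0(X)\neq F_0(Y).
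\]
It is a compact semialgebraic set of unit vectors, of dimension at most $2nd$ \cite[Section 2.8]{bcr}. The set of pairs $(A,z)\in\RR^{m\times m_0}\times\Sigma$ with $Az=0$ has dimension at most $2nd+m(m_0-1)<mm_0$. Thus almost every $A$ has no zero on $\Sigma$. For such $A$, compactness gives $c>0$ with $\|AF_0(X)-AF_0(Y)\|\ge c\|F_0(X)-F_0(Y)\|$ for all $X,Y$. So $F=AF_0$ works for all $r$ and $D$ simultaneously.
\end{proof}

\subsection{Regularity of the readout}
A Janossy network represents a target function as $g\circ F$. For pooling by multisymmetric polynomials, Chen, Chen and Lu \cite{chen} showed that the readout $g$ can be less regular than the target. Our theorems determine how much regularity must be lost, even when the encoder is tailored to the target.

\begin{corollary}\label{cor:readout}
Let $D=\M_n([0,1]^d)$.
\begin{enumerate}
\item[(a)] With $F$ from Theorem~\ref{thm:upper}, every Lipschitz $h:D\to\RR$ equals $g\circ F$ for a function $g$ on $F(D)$ which is H\"older continuous with exponent $1/\lceil2k(2n)^{1/k}\rceil$.
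\item[(b)] Let $2n\ge2^k$, and let $h(X)$ be the largest first coordinate of a point of $X$. Suppose $h=g\circ F$ on $D$, where $F$ is the $k$-ary pooling of a tame, locally bounded function and $g$ is H\"older continuous with exponent $\gamma$. Then $\gamma\le4k(2n)^{-1/k}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $g=h\circ F^{-1}$. For (b), follow the proof of Theorem~\ref{thm:lower} with $X^*$ consisting of $n$ copies of the center of the cube. For small $\rho$ the numbers $p_j$ are positive and at least $\kappa\rho^k/2$ apart. Hence $\kappa\rho^k/2\le|h(X)-h(Y)|=O(\rho^{q\gamma})$, and so $\gamma\le k/q$.
\end{proof}

\subsection{When multiplicities are at most $k$}
Reshef and Dym \cite{reshef} showed that CPwL deep sets can be bi-Lipschitz on compact domains without repeated points. They conjectured that arity $k$ suffices for injectivity when multiplicities are at most $k$. This follows by combining their localization idea with sorting and inclusion-exclusion.

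\begin{proposition}\label{prop:conj}
If $D\subset\M_n(\RR^d)$ is compact and all its multiplicities are at most $k$, then the $k$-ary Janossy pooling of some CPwL function is bi-Lipschitz on $D$.
\end{proposition}
\begin{proof}
By compactness, there is $R>0$ such that no ball of radius $2R$ in $\RR^d$ contains $k+1$ elements of a multiset in $D$. Choose finitely many centers $\z$ so that every element of every multiset in $D$ is within $R/4$ of one of them. Let $h_\z(\x)=\relu(2R-\|\x-\z\|)$. Let $\eta_\z(\x)\in\RR^{d+1}$ consist of $h_\z(\x)$, followed by the coordinates of $\x-\z$ clipped to $[-h_\z(\x),h_\z(\x)]$. This map is CPwL and vanishes when $\|\x-\z\|\ge2R$. Moreover,
\begin{equation}\label{eq:eta}
\|\eta_\z(\x)-\eta_\z(\y)\|\ge\min\{\|\x-\y\|,R/2\}\qquad\text{if }\|\x-\z\|\le R/2 .
\end{equation}
Indeed, if $\|\y-\z\|\le R$ then nothing is clipped, and otherwise $h_\z(\x)-h_\z(\y)\ge R/2$.

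By \cite{balan}, sorting sufficiently many linear projections gives a CPwL multiset function $\beta$ on $\M_n(\RR^{d+1})$ which, after scaling, satisfies $\|\beta(U)-\beta(V)\|\ge d_W(U,V)$. Let $F(X)$ be the concatenation of the vectors $\beta(\eta_\z(\x_1),\ldots,\eta_\z(\x_n))$. It is Lipschitz.

Suppose $\epsilon=\|F(X)-F(Y)\|<R/(8n)$. Connect two of the $2n$ elements of $X$ and $Y$ if their distance is at most $\epsilon$. Each connected component has diameter less than $R/4$, so it lies within $R/2$ of some $\z$. By \eqref{eq:eta}, an optimal matching of $\eta_\z(X)$ with $\eta_\z(Y)$ pairs each point of this component with a point at distance at most $\epsilon$, which is then in the same component. Combining these matchings over the components gives $d_W(X,Y)\le n\epsilon$. For $\epsilon\ge R/(8n)$, the bound $d_W(X,Y)=O(\epsilon)$ holds because $D$ is bounded. Thus $F$ is bi-Lipschitz on $D$.

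It remains to write $F$ as a $k$-ary pooling on $D$. Define symmetric CPwL functions
\[
\beta_j(\y_1,\ldots,\y_j)=\sum_{T\subseteq\{1,\ldots,j\}}(-1)^{j-|T|}\beta\big((\y_i)_{i\in T},0,\ldots,0\big).
\]
By inclusion-exclusion, $\beta(\y_1,\ldots,\y_n)=\sum_{S\subseteq\{1,\ldots,n\}}\beta_{|S|}((\y_i)_{i\in S})$. Also, $\beta_j$ vanishes if one of its arguments is zero. On $D$, at most $k$ of the vectors $\eta_\z(\x_i)$ are nonzero, so only the terms with $|S|\le k$ survive. Their sum is a $k$-ary Janossy pooling of a CPwL function.
\end{proof}

\section{Conclusion, limitations and future work}\label{sec:future}
For every fixed $k$, the optimal H\"older exponent of tame $k$-ary Janossy pooling grows like the $k$-th root of the largest multiplicity. Higher arity therefore does improve stability, by a polynomial factor at each step. On the full domain this improvement is invisible to both CPwL and smooth functions.

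Our two bounds differ by a factor of order $k^2$. We have not determined the leading constant, or the precise behavior when $k$ grows with $n$. The constant $c$ in \eqref{eq:holder} comes from a compactness argument and is not explicit. Also, although the output has dimension $2nd+1$, it is computed from $dn^{O(k)}$ features, so the construction is not yet a practical architecture. It would be interesting to know whether a few random features suffice, and whether piecewise polynomials can replace the fractional powers.

Finally, the lower bound concerns a single pooling step of the form \eqref{eq:janossy} with a tame $f$, possibly followed by a Lipschitz map. It makes no claim about functions which oscillate at infinitely many scales, about stacked pooling layers, or about attention normalized over the whole multiset.

\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma~\ref{lem:patch}}
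We use two standard facts about an o-minimal structure \cite[Section 4]{dries}. By $C^q$ cell decomposition, a definable function on an open box is $C^q$ on an open subset of full measure. By uniform finiteness, the members of a definable family of subsets of $\RR$ have a bounded number of connected components.

\begin{proof}
After rescaling, $\Omega=(0,1)^p$. Let $U_\rho$ be the set of points near which $H(\rho;\cdot)$ is $C^q$. These sets have full measure. They form a definable family, and the partial derivatives of $H$ on them are definable.

Let $h$ be a partial derivative, of order less than $q$, of a coordinate of $H(\rho;\cdot)$. For $K,K'>0$ consider
\[
E=\{z\in U_\rho:\ |h(z)|\le K,\ |\partial_ih(z)|>K'\}.
\]
A line in the $i$-th coordinate direction meets $E$ in at most $N$ intervals, where $N$ is independent of the line and of $\rho,K,K'$. On each interval $\partial_ih$ has constant sign, so the interval has length at most $2K/K'$. By Fubini's theorem, $E$ has volume at most $2NK/K'$.

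Let $K_0>0$ be a bound for $H$. For constants $K_1,\ldots,K_q$, let $G_\rho\subseteq U_\rho$ be the set on which the derivatives of each order $\nu\le q$ are bounded by $K_\nu$. At a point of $U_\rho\setminus G_\rho$, consider the lowest order $\nu$ for which this fails. The point then lies in one of finitely many sets $E$ with $K=K_{\nu-1}$ and $K'=K_\nu$. Choosing the ratios $K_\nu/K_{\nu-1}$ large, we ensure that $G_\rho$ has volume at least $1/2$ for every $\rho$.

Now put $G^0=G_\rho$ and $G^i=\{z:z+[0,c]\mathbf e_i\subseteq G^{i-1}\}$ for $i=1,\ldots,p$. These are definable families with parameters $\rho$ and $c$. So they meet axis-parallel lines in at most $N'$ intervals, with $N'$ independent of $\rho$ and $c$. Passing from $G^{i-1}$ to $G^i$ shortens each interval in direction $i$ by at most $c$, and hence removes volume at most $N'c$. For $c<1/(2pN')$ there is therefore a point $z\in G^p$, and then $z+[0,c]^p\subseteq G_\rho$.
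\end{proof}

\subsection{Proof of Lemma~\ref{lem:last}}
\begin{proof}
Write $u(x)=(x-c)/\tau^\ell$. If $B$ contains no data points, all costs are infinite and there is nothing to prove.

Suppose that $X(B)\ne Y(B)$. Every $i$-test on $B$ costs at least $iw\ell$. The $i$-test with $p=1$ and all depths equal to $\ell$ attains this cost, since $X(B)^{i+1}-Y(B)^{i+1}$ is a nonzero integer. Taking $i=j-1$ and $i=j$ proves both parts.

From now on, let $X(B)=Y(B)=N>0$. A $0$-test can be viewed as a $(j-1)$-test with all depths equal to $\ell$, and this multiplies $\Delta\varphi$ by $N^{j-1}$. Hence
\begin{equation}\label{eq:pad}
C_{j-1}(B)\le C_0(B)+(j-1)w\ell .
\end{equation}

\textbf{Part (a).} Let $\ell_j=\ell$ and $x_0\in B$. Then $u_j\in\OO$ exactly when $x_j\in B$, and $u_j=u(x_j)-u_0$. So the test is a finite sum of products $\varphi_1(x_0,\ldots,x_{j-1})\varphi_2(x_j)$, where $\varphi_1$ is a $(j-1)$-test with depths $\ell_1,\ldots,\ell_{j-1}$ and $\varphi_2$ is a $0$-test. We have
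\[
\Delta(\varphi_1\varphi_2)=\Delta\varphi_1\cdot X(\varphi_2)+Y(\varphi_1)\cdot\Delta\varphi_2,
\]
with $X(\varphi_2),Y(\varphi_1)\in\OO$. Since all depths are at least $\ell$, each product has cost at least
\[
\min\{C_{j-1}(B),\ C_0(B)+(j-1)w\ell\}+w\ell .
\]
By \eqref{eq:pad}, this equals $C_{j-1}(B)+w\ell$.

\textbf{Part (b).} By (a), it suffices to find a test of the stated form with cost at most $C_{j-1}(B)+w\ell$. We may assume this number is finite.

We use generating functions in $\OO[[\xi]]$. For such a series, let $v$ be the minimum of $v$ over its coefficients. This is the exponent of the largest power of $\tau$ dividing it, so it is unchanged by multiplication by a unit. Put
\[
E_X(\xi)=\sum_{x\in X\cap B}\exp(u(x)\xi),
\]
and define $E_Y$ likewise. Both have constant term $N$, so both are units. Comparing coefficients shows that $v(E_X-E_Y)=C_0(B)$.

\emph{Case 1: the inequality \eqref{eq:pad} is strict.} A polynomial is an $\OO$-linear combination of monomials, so some optimal $(j-1)$-test $\varphi$ is given by a monomial $u_0^{b_0}\mu(u_1,\ldots,u_{j-1})$. As its depths are at least $\ell$, strictness gives $v(\Delta\varphi)<C_0(B)$. Let $\varphi_b$ be the test with the same depths and polynomial $u_0^b\mu$. Put $A_X(\xi)=\sum_bX(\varphi_b)\xi^b/b!$, and define $A_Y$ likewise. Then
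\[
v(A_X-A_Y)\le v(\Delta\varphi)<v(E_X-E_Y).
\]
It follows that the series
\[
A_X(\xi)E_X(-\xi)-A_Y(\xi)E_Y(-\xi)=(A_X-A_Y)(\xi)\,E_X(-\xi)+A_Y(\xi)\,(E_X-E_Y)(-\xi)
\]
has the same value of $v$ as $A_X-A_Y$. Since $u_0-u(x_j)=-u_j$, its coefficient of $\xi^b$ is $(-1)^b\Delta\tilde\varphi_b/b!$, where $\tilde\varphi_b$ is the $j$-test with depths $\ell_1,\ldots,\ell_{j-1},\ell$ and polynomial $\mu\,u_j^b$. Thus $v(\Delta\tilde\varphi_b)\le v(\Delta\varphi)$ for some $b$. This test has the required cost, with $e=0$.

\emph{Case 2: equality holds in \eqref{eq:pad}.} Consider the two series
\[
\Gamma_0=E_X(\xi)E_X(-\xi)-E_Y(\xi)E_Y(-\xi),\qquad
\Gamma_1=E_X'(\xi)E_X(-\xi)-E_Y'(\xi)E_Y(-\xi).
\]
Suppose $\tau^\gamma$ divides both. Dividing the second congruence by the first gives $E_X'/E_X\equiv E_Y'/E_Y$ modulo $\tau^\gamma$, and hence $(E_X/E_Y)'\equiv0$. The constant term of $E_X/E_Y$ is $1$, and nonzero integers are units of $\OO$. So $E_X\equiv E_Y$ modulo $\tau^\gamma$, that is, $\gamma\le C_0(B)$.

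Therefore $v(\Gamma_e)\le C_0(B)$ for some $e\in\{0,1\}$. Up to a nonzero rational factor, the coefficient of $\xi^b$ in $\Gamma_e$ is the value of $\Delta$ on the $j$-test with all depths equal to $\ell$ and polynomial $u_0^eu_j^b$. One of these tests thus has cost at most $C_0(B)+jw\ell=C_{j-1}(B)+w\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}
\begin{proof}
Give the constant function the coefficient $\theta(0)$, which is $1$ if $b=0$ and $0$ otherwise. It remains to represent $\theta-\theta(0)$ on the positive differences using the functions $\relu(g)^{1+a/M}$, and on the negative ones using $\relu(-g)^{1+a/M}$. Since $\theta(-g)=(-1)^b\theta(g)$, it is enough to treat the positive differences. Let $g_0,g_1,\ldots$ be their distinct values. There are at most $n(n-1)<M$ of them.

For $g>0$ put $z=(g/\tau^\ell)^{1/M}$. Call $z$ \emph{inner} if $v(z)\ge0$, and \emph{outer} otherwise. Then $\theta(g)-\theta(0)=z^Mh(z)$, where
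\[
h(z)=\begin{cases}z^{M(b-1)}&z\text{ inner}\\0&z\text{ outer}\end{cases}\quad\text{if }b\ge1,
\qquad
h(z)=\begin{cases}0&z\text{ inner}\\-z^{-M}&z\text{ outer}\end{cases}\quad\text{if }b=0 .
\]
Let $z_i$ be the node corresponding to $g_i$. We claim that the divided difference $h[S]$ satisfies $v(h[S])\ge0$ for every nonempty set $S$ of nodes.

If all nodes of $S$ are inner, then $h[S]$ is a polynomial in these nodes with integer coefficients. If all are outer, it is a polynomial in their reciprocals with integer coefficients. In both cases the claim holds. Otherwise, $S$ contains an inner node $z$ and an outer node $z'$. Then $v(z'-z)<0$, and the claim follows by induction on $|S|$ from
\[
h[S]=\frac{h[S\setminus\{z\}]-h[S\setminus\{z'\}]}{z'-z}.
\]

By Newton's interpolation formula, at every node we have
\[
h(z)=\sum_{a}h[z_0,\ldots,z_a]\;\tau^{-a\ell/M}\prod_{i<a}\big(g^{1/M}-g_i^{1/M}\big),
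\]
where $a<M$. Since $v(g_i)\ge0$, this is a polynomial in $g^{1/M}$ of degree less than $M$, whose coefficients satisfy $v\ge-\ell$. Multiplying by $z^M=g/\tau^\ell$ gives a combination of the functions $g^{1+a/M}$ whose coefficients satisfy $v\ge-2\ell$.
\end{proof}

\end{document}
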